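# Counting the jumps of a regression curve under arbitrary stationary Gaussian dependence

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consistency results for the number of jumps in a regression curve usually restrict the serial correlation of the errors. We show that for Gaussian errors with stationary increments no such restriction is needed. We consider $n$ equally spaced observations of a Lipschitz curve plus jumps. The error increments have variance at most $n^2$ and an otherwise arbitrary, unknown spectral measure. Our estimator requires only an upper bound on the Lipschitz constant, such as $\log n$. Uniformly in the spectrum, its probability of overcounting tends to zero. Up to an explicit additive allowance, it also matches the threshold of the Bonferroni generalized least squares scan with known covariance, including the leading constant, when that scan uses windows shorter than the jump spacing by a factor $(\log n)^4$. For stationary Gaussian errors with variance at most $\sigma^2$, and jumps that are $n^{1-o(1)}$ observations apart, we prove that the critical jump size for uniformly consistent counting is $\pi\sigma(2/\log n)^{1/2}$. The estimator attains it without knowing $\sigma$, and a form of $1/f$ noise is least favourable.

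*Some key words*: Adaptive estimation; Interpolation error; Jump regression analysis; Long memory; Minimax threshold; Self-normalization.

## 1. INTRODUCTION

A regression curve with jumps describes a record, such as a climate series, in which gradual change is interrupted by abrupt shifts. The first question about such a record is how many shifts it contains. The answer depends on what the noise is allowed to do, because persistent noise produces excursions that resemble shifts (Rudnick & Davis, 2003). This paper asks how much must be known about the noise before the jumps can be counted.

Early methods took the number of jumps as given (Müller, 1992) or required a lower bound on their sizes (Qiu, 1994). Xia & Qiu (2015) proposed a jump information criterion to remove such inputs. Their theory assumes independent errors and a bandwidth of a prescribed order. They examined autoregressive errors by simulation and left the theory open.

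Results for dependent errors restrict the dependence in various ways. Lavielle & Moulines (2000) require the variance of a sum of $k$ consecutive errors to be $O(k^\phi)$ with $\phi<2$. Wu & Zhou (2024) allow a smooth trend and nonstationary errors, with rapidly decaying dependence. Romano et al. (2022) and Cho & Fryzlewicz (2024) fit autoregressive models. Optimal detection in Gaussian noise has been studied when the covariance is known or can be estimated within a model (Keshavarz et al., 2018; Enikeeva et al., 2020).

Without restrictions, the available results are mostly negative. Standard autocorrelation robust tests generically have size one or infimal power zero (Preinerstorfer & Pötscher, 2016). Pötscher & Preinerstorfer (2018) give conditions under which their size can be controlled over all stationary Gaussian errors, but do not determine what remains detectable. For general stationary ergodic sequences, one cannot consistently decide whether two samples have the same law (Ryabko, 2010).

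In this paper, we show that Gaussianity and stationarity of the error increments suffice. The spectral measure may be singular and may change with $n$, and no mixing or ergodicity is assumed. Theorem 1 shows that a single estimator reproduces the first-order guarantee of a scan that knows the covariance, at the price of windows longer by a power of $\log n$. Theorem 2 gives the exact worst-case threshold for widely spaced jumps over all stationary Gaussian errors of bounded variance. Theorem 3 shows that, for a broad class of integrated errors, the estimator is first-order optimal even among procedures that know the error law.

Several ingredients are classical. Weighting frequency bands by their estimated noise levels is due to Hannan (1963). Agreement of Fourier phases was used to find edges by Morrone & Owens (1987), and the phase symmetry of Gaussian noise underlies the surrogate data of Theiler et al. (1992). Self-normalizing independent symmetric variables with unequal variances follows Efron (1969); see also Ibragimov & Müller (2010). Counting through significant intervals follows Frick et al. (2014) and Fryzlewicz (2024). The main new step shows that weights computed from the very band outputs being tested are asymptotically efficient for every spectrum, although the spectrum itself need not be estimable.

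## 2. STATISTICAL METHODS

### 2·1. *Statistical model*

The observations are

$$Y_i=f(x_i)+\varepsilon_i\quad(i=1,\ldots,n),\qquad f(x)=f_C(x)+\sum_{j=1}^{m_0}d_jI_{\{x>s_j\}},\tag{1}$$

where $x_i=i/n$, and $f_C$, $m_0$, the $s_j$ and the nonzero $d_j$ are unknown. Put $t_j=\lfloor ns_j\rfloor$, and suppose that $0=t_0<t_1<\cdots<t_{m_0}<t_{m_0+1}=n$. The spacing of the $j$th jump is $\Delta_j=\min(t_j-t_{j-1},t_{j+1}-t_j)$. Every quantity in (1) may depend on $n$.

*Assumption* 1. The increments $X_i=\varepsilon_{i+1}-\varepsilon_i$ are part of a zero-mean stationary Gaussian sequence $\{X_i:i\in\mathbb Z\}$ with $\mathrm{var}(X_i)\le n^2$.

*Assumption* 2. The function $f_C$ is Lipschitz, with constant at most a given number $\Lambda\ge0$.

Assumption 1 covers stationary errors, integrated errors, and Gaussian cycles of unknown frequencies. We write $\mathrm{cov}(X_0,X_k)=\int_{[0,\pi]}\cos(k\omega)\,d\mu(\omega)$, where $\mu$ is unknown. In Assumption 2, the choice $\Lambda=\log n$ covers each fixed Lipschitz curve for large $n$. If the continuous part is instead a zero-mean Gaussian process with stationary increments, independent of the errors, it can be absorbed into $\varepsilon_i$, and we may take $\Lambda=0$.

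We work with the differences

$$D_i=Y_{i+1}-Y_i=X_i+\{f_C(x_{i+1})-f_C(x_i)\}+\sum_{j=1}^{m_0}d_jI_{\{i=t_j\}}\quad(i=1,\ldots,n-1).\tag{2}$$

### 2·2. *Jump detection when the covariance is assumed known*

Suppose for now that $f_C$ is constant and $\mu$ is known. By (2), a jump is an additive outlier in a stationary sequence (Fox, 1972). The generalized least squares estimator of an isolated jump at $t$, based on $D_{t-p},\ldots,D_{t+p}$, has variance

$$\tau_p^2=\min_{\alpha_0=1}\mathrm{var}\Big(\sum_{|k|\le p}\alpha_kX_k\Big).\tag{3}$$

This is the mean squared error in interpolating $X_0$ from its $2p$ neighbours. A Bonferroni scan compares the estimator with $\tau_p(2\log n)^{1/2}$ at each position. To first order, it finds all $m_0\ge1$ jumps if their sizes exceed

$$\tau_p\Gamma_n,\qquad \Gamma_n=(2\log n)^{1/2}+(2\log m_0)^{1/2}.\tag{4}$$

This is our benchmark. For stationary errors it has a bound that does not involve the correlations.

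PROPOSITION 1. *If $\{\varepsilon_i\}$ is stationary with variance at most $\sigma^2$, then $\tau_p\le\pi\sigma/\log(p+2)$ for every $p$.*

The bound comes from the contrast

$$T_H(t)=\sum_{k=1}^{H}a_k(Y_{t+k}-Y_{t+1-k}),\qquad a_k=\frac{2}{2k-1}-\frac1H,\tag{5}$$

which is a tapered discrete Hilbert transform. It amplifies no frequency by more than $\pi$, yet it multiplies a jump by about $\log H$. The same effect appears in Lukács's theorem on conjugate Fourier series (Zygmund, 1959, Ch. II).

The optimal coefficients in (3) can be very sensitive to $\mu$. The next result replaces them by nonnegative weights on frequency intervals, in such a way that no single interval matters much.

PROPOSITION 2. *Let $0<\eta\le1/3$, and let $p\ge1$, $K\ge2$ and $P\ge(2p+1)K/\eta$ be integers. Let $I_g=((g-1)\pi/P,\,g\pi/P)$ for $g=1,\ldots,P$. For every $\mu$ there are weights $0\le\kappa_g\le1/K$, with sum one, such that*

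$$\sum_g\kappa_g^2P^2\mu(I_g)\le\frac{\tau_p^2}{(1-2\eta)^2},\qquad \max_g\kappa_g^2P^2\mu(I_g)\le\frac{\tau_p^2}{K(1-2\eta)^2}.$$

The first inequality will give efficiency. The second will make the realized noise energy concentrate, even for errors that are not ergodic.

### 2·3. *Phase agreement criterion*

A jump adds the same amount to every frequency band of $\{D_i\}$, whereas the errors contribute independent terms with random signs. The criterion measures the agreement between bands. Set

$$\ell=\lceil\log n\rceil,\quad \eta=\ell^{-1/10},\quad K=\lceil\ell/\eta^3\rceil,\quad L=6\ell,\quad \lambda=(1+2\eta)(2\log n)^{1/2}.$$

For $P\in\{1,2,4,\ldots\}$, divide $(0,\pi)$ into $PK$ bands of width $\delta=\pi/(PK)$, with centres $\omega_b=(b-1/2)\delta$. The $K$ bands inside $I_g$ form group $g$. With $\mathrm{sinc}(x)=\sin(x)/x$, define

$$w(k)=\mathrm{sinc}\Big\{\frac{(1-\eta)\delta k}{2}\Big\}\,\mathrm{sinc}^L\Big(\frac{\eta\delta k}{2L}\Big),\qquad R=\Big\lceil\frac{2eL}{\eta\delta}\Big\rceil,\qquad \beta=\frac{\Lambda(2R+1)}{n}+\frac1{n^2}.$$

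For every window $W(t,P)=\{t-R,\ldots,t+R\}$ contained in $\{1,\ldots,n-1\}$, compute the band outputs

$$y_b=\sum_{|k|\le R}w(k)\cos(k\omega_b)D_{t+k}\quad(b=1,\ldots,PK).$$

Let $\bar y_g$ and $\|y\|_g^2$ be the averages of $y_b$ and $y_b^2$ over group $g$, and put

$$q_g=\|y\|_g^2+(\beta/\eta)^2,\qquad A=\sum_{g=1}^P\frac1{q_g},\qquad N=\sum_{g=1}^P\frac{\bar y_g}{q_g}.\tag{6}$$

Then $N/A$ estimates the jump at $t$, and $(KA)^{-1/2}$ acts as its standard error. The window is flagged if

$$|N/A|>\lambda(KA)^{-1/2}+2\beta.\tag{7}$$

Our estimator $\widehat m$ is the largest number of pairwise disjoint flagged windows. It can be computed in polynomial time by selecting windows greedily in order of their right endpoints. All scales $P$ are used, so no bandwidth is selected, and $\Lambda$ is the only input.

## 3. STATISTICAL PROPERTIES

We first compare $\widehat m$ with the benchmark (4). All proofs are in the Appendix.

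THEOREM 1. *For each $\gamma>0$ there is an $n_0$, depending only on $\gamma$, such that the following hold for $n\ge n_0$ under Assumptions* 1 *and* 2.

(i) *With probability at least $1-1/\ell$, every flagged window contains one of $t_1,\ldots,t_{m_0}$, and hence $\widehat m\le m_0$.*

(ii) *Suppose that for each $j$ there is an integer $p_j$ with $1\le p_j\le\Delta_j/\ell^4$ and*

$$|d_j|\ge(1+\gamma)\,\tau_{p_j}\Gamma_n+\frac{\Lambda p_j\ell^4+1}{n}.\tag{8}$$

*Then $\mathrm{pr}(\widehat m=m_0)\ge1-2/\ell$.*

Part (i) needs no condition on the sizes or spacings of the jumps. In part (ii), each jump may use its own best scale $p_j$, which the estimator does not know. Since $n_0$ does not depend on $\mu$, the theorem can be applied to the worst case.

To do so, fix $\sigma>0$, let $\Lambda=\log n$, and take any sequence $\Delta^*=n^{1-o(1)}$ with $\Delta^*\le n/3$. Let $\mathcal M_n(d)$ contain all models (1) that satisfy Assumption 2, have $\Delta_j\ge\Delta^*$ and $|d_j|\ge d$ for all $j$, and have zero-mean stationary Gaussian errors of variance at most $\sigma^2$. Models without jumps are included.

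THEOREM 2. *Let $0<\gamma<1$ and*

$$d_n^*=\pi\sigma\Big(\frac{2}{\log n}\Big)^{1/2}.$$

(i) *If $d=(1+\gamma)d_n^*$, then $\sup_{\mathcal M_n(d)}\mathrm{pr}(\widehat m\ne m_0)\to0$.*

(ii) *If $d=(1-\gamma)d_n^*$, then every estimator $\widetilde m$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal M_n(d)}\mathrm{pr}(\widetilde m\ne m_0)\ge1/2.$$

*This remains true if the estimator is told the error law, that $f_C=0$, and that $m_0\le1$.*

In particular, for each fixed curve with finitely many jumps in $(0,1)$ and a Lipschitz continuous part, $\widehat m$ is consistent uniformly over all stationary Gaussian errors of bounded variance. The errors used in (ii) spread their variance almost evenly over the octaves of frequency, as $1/f$ noise does. The likelihood ratio is then a discrete Gaussian multiplicative chaos (Kahane, 1985), and $d_n^*$ corresponds to its critical parameter.

The constant in (8) is also optimal for many individual error laws.

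THEOREM 3. *Let Assumption* 1 *hold with a fixed measure $d\mu=\varphi(\omega)\,d\omega/\pi$, where $1/\varphi$ is integrable and*

$$r(k)=\frac1\pi\int_0^\pi\frac{\cos(k\omega)}{\varphi(\omega)}\,d\omega=o(1/\log k).$$

*Put $\tau=r(0)^{-1/2}$ and let $0<\gamma<1$.*

(i) *Suppose that Assumption* 2 *holds with $\Lambda=\log n$, that $m_0\le n^{o(1)}$, and that $\min_j\Delta_j/\ell^4\to\infty$. If $\min_j|d_j|\ge(1+\gamma)\tau(2\log n)^{1/2}$, then $\mathrm{pr}(\widehat m=m_0)\to1$.*

(ii) *Suppose that $\varphi$ is known, $f_C=0$ and $\varepsilon_1=0$. Consider testing no jump against one jump of size $(1-\gamma)\tau(2\log n)^{1/2}$ at an unknown $t_1\in[n/3,2n/3]$. For every test, the size and the largest type II error probability have sum at least $1-o(1)$.*

For these errors, therefore, ignorance of the covariance has no first-order cost.

## 4. EXAMPLES

### 4·1. *Particular error structures*

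We apply the theorems to three cases, with finitely many jumps at fixed positions.

Case 1: The errors are stationary and Gaussian, and the mean of $p$ consecutive errors has variance $O(p^{-\zeta})$ for an unknown $\zeta\in(0,1]$. The difference of two adjacent means is admissible in (3), so $\tau_p=O(p^{-\zeta/2})$. Up to logarithmic factors, Theorem 1 counts jumps of size $n^{-\zeta/(2+\zeta)}$ when $\Lambda=\log n$, and of size $n^{-\zeta/2}$ when $\Lambda=0$. The value $\zeta=1$ includes the stationary version of the autoregressive errors simulated by Xia & Qiu (2015).

Case 2: The errors are as in Case 1 with $\zeta=1$. The continuous part is an independent zero-mean Gaussian process with stationary increments and $E\{f_C(x)-f_C(y)\}^2\le C|x-y|^{2\alpha}$, where $\alpha\in(0,1]$ is unknown. After absorbing it into the errors, $\tau_p^2=O\{(p/n)^{2\alpha}+1/p\}$. With $\Lambda=0$, jumps larger than a constant times $n^{-\alpha/(2\alpha+1)}(\log n)^{1/2}$ are counted.

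Case 3: The errors are a nondegenerate Gaussian random walk plus an independent stationary Gaussian autoregression, as in Romano et al. (2022). Then $\varphi$ is smooth and positive, so it satisfies the conditions of Theorem 3. So does the fractional spectrum $\varphi(\omega)\propto\{\sin(\omega/2)\}^{-2\theta}$ with $|\theta|<1/2$, for which $r(k)=O(k^{-1-2\theta})$.

These conclusions are asymptotic. The powers of $\ell$ were chosen for simple proofs, and we make no claim about moderate sample sizes. Nor is (8) optimal for every spectrum: for independent errors and constant $f_C$, it loses logarithmic factors.

### 4·2. *Non-Gaussian errors*

Gaussianity cannot simply be deleted from Theorem 2. Let the errors be a square wave with values $\pm\sigma$, period $2n$ and uniformly distributed phase. They are stationary, and with probability about $1/3$ they form a single step in the middle third of the sample. Data with $f=0$ are then identical to noiseless data with one jump, so no estimator is uniformly consistent.

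If $\sigma$ is known, however, the threshold $d_n^*$ extends to linear processes with sub-Gaussian innovations and to rougher trends.

PROPOSITION 3. *Let $\varepsilon_i=\sum_k\psi_k\xi_{i-k}$, where $\sum_k\psi_k^2\le\sigma^2$ and the $\xi_i$ are independent with $E\exp(u\xi_i)\le\exp(u^2/2)$ for all real $u$. Let $f_C$ be a fixed Hölder continuous function of any positive order. For $H\in\{1,2,4,\ldots\}$, flag the window $\{t-H+1,\ldots,t+H-1\}$ when $|T_H(t)|>\pi\sigma\lambda$. Suppose that $\Delta_j\ge\Delta^*$ and $|d_j|\ge(1+\gamma)d_n^*$ for all $j$ and a fixed $\gamma>0$. Then the largest number of disjoint flagged windows equals $m_0$ with probability tending to one, uniformly over such errors.*

## APPENDIX

### *Proof of Proposition* 1

Take $H=p+1$. Since $\varepsilon_k-\varepsilon_{1-k}=\sum_{|i|<k}X_i$, the contrast $\sum_ka_k(\varepsilon_k-\varepsilon_{1-k})$ is a linear combination of $X_{-p},\ldots,X_p$. The coefficient of $X_0$ is

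$$\sum_{k=1}^Ha_k=1+\sum_{k=2}^H\frac2{2k-1}\ge\sum_{k=1}^H\frac1k\ge\log(H+1).$$

As a filter of $\{\varepsilon_i\}$, the contrast has a transfer function of modulus

$$2\Big|\sum_{k=1}^Ha_k\sin\frac{(2k-1)\omega}2\Big|=\pi\Big|\frac4\pi\sum_{j\text{ odd},\ j<2H}\Big(1-\frac j{2H}\Big)\frac{\sin(j\omega/2)}j\Big|.$$

The expression inside the last modulus is a Fejér mean of $\mathrm{sign}(\sin x)$ at $x=\omega/2$, so it lies in $[-1,1]$. The contrast therefore has variance at most $\pi^2\sigma^2$. Dividing it by the coefficient of $X_0$ proves the result. $\square$

### *Proof of Proposition* 2

Let $F(\omega)=\sum_{|k|\le p}\alpha_ke^{ik\omega}$ correspond to a minimizer in (3), and put $M_1=\pi^{-1}\int_0^\pi|F|$. The coefficients are real, so $|F|$ and $|F'|$ are even. Every $|\alpha_k|$ is at most $M_1$. Hence $M_1\ge1$ and $\sup|F|\le(2p+1)M_1$.

Let $F_g=\inf_{I_g}|F|$. Then

$$\sum_gF_g^2\mu(I_g)\le\int|F|^2\,d\mu=\tau_p^2.$$

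On $I_g$ we have $|F|\le F_g+\int_{I_g}|F'|$. Bernstein's inequality in $L^1$ gives $\int_0^\pi|F'|\le p\int_0^\pi|F|$ (Zygmund, 1959, Ch. X). Therefore

$$P^{-1}\sum_gF_g\ge(1-\pi p/P)M_1\ge(1-\eta)M_1.$$

Now replace $F_g$ by zero for the $K$ indices at which $F_g^2\mu(I_g)$ is largest. Each remaining value of $F_g^2\mu(I_g)$ is at most $\tau_p^2/K$. The average of the $F_g$ falls by at most $K(2p+1)M_1/P\le\eta M_1$, so the new average $M_2$ satisfies $M_2\ge(1-2\eta)M_1\ge1-2\eta$.

The weights $\kappa_g=F_g/(PM_2)$ sum to one and satisfy both stated inequalities. Finally, $\kappa_g\le(2p+1)/\{P(1-2\eta)\}\le1/K$. $\square$

### *Proof of Theorem* 1

Constants $C$ and those implied by $O(\cdot)$ are absolute, and $n$ is large. There are at most $2n\ell$ windows, each with $PK\le R\le n$ bands. We repeatedly use Hoeffding's (1963) inequality: for independent symmetric signs $S_b$ and constants $c_b$,

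$$\mathrm{pr}\Big\{\sum_bc_bS_b>u\Big(\sum_bc_b^2\Big)^{1/2}\Big\}\le e^{-u^2/2}\quad(u\ge0).\tag{A1}$$

*Step* 1: *independent bands.* The function $w$ is the characteristic function of a sum of $L+1$ independent centred uniform variables. One has half-range $(1-\eta)\delta/2$ and the others have half-range $\eta\delta/(2L)$. The density $h$ of the sum is continuous, vanishes outside $(-\delta/2,\delta/2)$, and is at most $1/\{(1-\eta)\delta\}$. By Fourier inversion,

$$\sum_{k\in\mathbb Z}w(k)\cos(k\omega_b)e^{ik\omega}=\pi h(\omega-\omega_b)\quad(0\le\omega\le\pi).$$

For a given window, define $Z_b=\sum_{k\in\mathbb Z}w(k)\cos(k\omega_b)X_{t+k}$. These variables are jointly Gaussian, and the product of any two distinct transfer functions is identically zero. So the $Z_b$ are independent and centred, whatever $\mu$ is. Since $\pi/\delta=PK$,

$$\sum_{b\text{ in group }g}\mathrm{var}(Z_b)\le\frac{P^2K^2\mu(I_g)}{(1-\eta)^2}.\tag{A2}$$

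For $|k|>R$ we have $|w(k)|\le e^{-L}(R/|k|)^L$, and so $\sum_{|k|>R}|w(k)|\le2Re^{-L}/(L-1)\le n^{-5}$. By Assumption 1, the part of $Z_b$ with $|k|>R$ has standard deviation at most $n^{-4}$. Let $\mathcal E$ be the event that this part is at most $n^{-2}$ in modulus for all bands and windows. Chebyshev's inequality gives $\mathrm{pr}(\mathcal E^c)\le2\ell n^{-2}$.

Consider a window that has no jump, or whose only jump is at its centre. Let $d$ be the size of that jump, with $d=0$ if there is none. Since $w(0)=1$ and $|w|\le1$, equation (2) and Assumption 2 show that on $\mathcal E$,

$$\max_b|y_b-y_b^*|\le\beta,\qquad y_b^*=d+Z_b.\tag{A3}$$

*Step* 2: *removing the remainder.* Define $q_g^*$, $A^*$ and $N^*$ by (6), with $y^*$ in place of $y$. As a function of $y$, $q_g^{1/2}$ is 1-Lipschitz in $\|\cdot\|_g$ and is at least $\beta/\eta$. Under (A3), any two of its values on the segment from $y^*$ to $y$ therefore have ratio at most $1+\eta$.

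Within group $g$, the map $y\mapsto y/q_g$ has a symmetric Jacobian with eigenvalues $1/q_g$ and $(1-2\|y\|_g^2/q_g)/q_g$. Its operator norm is thus at most $1/q_g$. A group mean is bounded by the norm $\|\cdot\|_g$, so $|\bar y_g/q_g-\bar y_g^*/q_g^*|\le(1+\eta)^2\beta/q_g$. Summing over groups gives

$$|N-N^*|\le2\beta A,\qquad(1+\eta)^{-2}\le A^*/A\le(1+\eta)^2.\tag{A4}$$

*Step* 3: *windows without a jump.* Here $y^*=Z$. Conditionally on all the $|Z_b|$, the $q_g^*$ are fixed and $N^*$ is a weighted sum of independent signs. Its squared coefficients sum to

$$\sum_g\frac{\|Z\|_g^2}{K(q_g^*)^2}\le\frac{A^*}K.$$

If the window is flagged and $\mathcal E$ holds, then (7) and (A4) give $|N^*|>\lambda(1+\eta)^{-1}(A^*/K)^{1/2}$. By (A1), this has probability at most

$$2\exp\{-\lambda^2/(2(1+\eta)^2)\}\le2n^{-1-\eta}.$$

The probability that $\mathcal E$ fails or some window without a jump is flagged is thus at most $2\ell n^{-2}+4\ell n^{-\eta}=o(1/\ell)$. Disjoint windows cannot contain the same jump, which proves (i).

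*Step* 4: *windows centred at a jump.* Fix $j$, write $p=p_j$ and $d=d_j$, and assume $d>0$ by symmetry. Let $P$ be the smallest power of two with $P\ge(2p+1)K/\eta$. Then

$$R=O(p\ell K^2/\eta^2)=O(p\ell^{3.8}).\tag{A5}$$

Thus $R<\Delta_j/2$. The windows $W(t_j,P)$ chosen for different jumps are therefore admissible and disjoint, and each contains exactly one jump. It remains to show that all of them are flagged.

Put

$$q_g^\circ=d^2+\|Z\|_g^2+(\beta/\eta)^2,\qquad A^\circ=\sum_g1/q_g^\circ.$$

These quantities do not depend on the signs of the $Z_b$, and $q_g^*=q_g^\circ+2d\bar Z_g$. With the weights of Proposition 2, let $Q=K^{-1}\sum_g\kappa_g^2\|Z\|_g^2$. Set $u=\{2\log(m_0\ell)\}^{1/2}$, and consider the three inequalities

$$|\bar Z_g|\le\eta\|Z\|_g\ \text{ for all }g,\qquad \sum_g\frac{\bar Z_g}{q_g^\circ}\ge-u\Big(\frac{A^\circ}K\Big)^{1/2},\qquad Q\le(1+C\eta)\tau_p^2.\tag{A6}$$

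By (A1), the first fails with probability at most $2P\exp(-K\eta^2/2)$, and the second with probability at most $1/(m_0\ell)$.

For the third, write $Q=\sum_bv_b\chi_b^2$ with independent standard normal $\chi_b$. By (A2) and Proposition 2,

$$\sum_bv_b\le\{1+O(\eta)\}\tau_p^2,\qquad\max_bv_b\le\{1+O(\eta)\}\tau_p^2/K.$$

Lemma 1 of Laurent & Massart (2000) states that $Q$ exceeds $\sum_bv_b+2(x\sum_bv_b^2)^{1/2}+2x\max_bv_b$ with probability at most $e^{-x}$. Taking $x=K\eta^2$ shows that the third inequality fails with probability at most $\exp(-K\eta^2)$. Since $K\eta^2\ge\ell^{1.1}$, (A6) holds for all jumps simultaneously with probability at least $1-1/\ell-o(1/\ell)$.

Assume (A6) and $\mathcal E$. Then $|2d\bar Z_g|\le\eta q_g^\circ$, so $A$, $A^*$ and $A^\circ$ agree up to factors $1+O(\eta)$. Also,

$$\frac{d+\bar Z_g}{q_g^*}=\frac d{q_g^*}\Big(1-\frac{2\bar Z_g^2}{q_g^\circ}\Big)+\frac{\bar Z_g}{q_g^\circ}\ge(1-2\eta^2)\frac d{q_g^*}+\frac{\bar Z_g}{q_g^\circ}.$$

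Summing over $g$ and using (A4) and (A6), we obtain

$$N/A-\lambda(KA)^{-1/2}-2\beta\ge(1-C\eta)d-(1+C\eta)(\lambda+u)(KA^\circ)^{-1/2}-4\beta.\tag{A7}$$

The Cauchy–Schwarz inequality gives $1=(\sum_g\kappa_g)^2\le A^\circ\sum_g\kappa_g^2q_g^\circ$. Since $\sum_g\kappa_g^2\le1/K$, it follows that

$$(KA^\circ)^{-1/2}\le Q^{1/2}+(d+\beta/\eta)/K.$$

Moreover, $(\lambda+u)/K=O(\eta^3)$ and $\lambda+u\le\{1+O(\eta)\}\Gamma_n$. With a larger $C$, the right side of (A7) is therefore at least

$$(1-C\eta)d-(1+C\eta)\tau_p\Gamma_n-5\beta.$$

By (A5), $\beta=o\{(\Lambda p\ell^4+1)/n\}$ uniformly. Under (8), the last display is thus positive for $n\ge n_0(\gamma)$. All $m_0$ windows are flagged, so $\widehat m\ge m_0$. Together with Step 3, this proves (ii). $\square$

### *A lemma for the lower bounds*

We use the standard truncated second moment argument in the following form.

LEMMA A1. *Let $\{\mathcal L_t:t\in\mathcal T\}$ be finitely many likelihood ratios with respect to a null law, and let $B_t$ be events. Suppose that, under the null law,*

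$$\min_tE(\mathcal L_tI_{B_t})\to1,\qquad\limsup_{n\to\infty}|\mathcal T|^{-2}\sum_{s,t}E(\mathcal L_tI_{B_t}\mathcal L_s)\le1.$$

*Then, for every test, the size and the average type II error probability have sum at least $1-o(1)$.*

*Proof.* Let $\mathcal L$ and $\mathcal L'$ be the averages of $\mathcal L_t$ and $\mathcal L_tI_{B_t}$. The assumptions give $E(\mathcal L'-1)^2\to0$ and $E|\mathcal L-\mathcal L'|=1-E\mathcal L'\to0$. Hence $E|\mathcal L-1|\to0$, so the total variation distance between the null law and the mixture of alternatives tends to zero. $\square$

### *Proof of Theorem* 2

For (i), take every $p_j$ equal to $p=\lfloor\Delta^*/\ell^6\rfloor=n^{1-o(1)}$. Proposition 1 gives $\tau_p\le\{1+o(1)\}\pi\sigma/\log n$. If $m_0\ge1$, then $m_0\le n/\Delta^*=n^{o(1)}$ gives $\Gamma_n=\{1+o(1)\}(2\log n)^{1/2}$. The last term of (8) is $O(1/\ell)=o(d_n^*)$, and $\mathrm{var}(X_i)\le4\sigma^2$. Theorem 1 applies with $\gamma/2$ in place of $\gamma$.

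For (ii), we construct the errors and then truncate scale by scale, following the idea of Berestycki (2017). Choose $\nu>0$ such that

$$\vartheta=(1-\gamma)(1+\nu)(1+2\nu)<1.$$

Choose $k_0<\cdots<k_J=n$ with $k_j=k_{j-1}^{1+\nu}$ and $\log n\le k_0<(\log n)^{1+\nu}$.

*Step* 1: *expanding a jump.* Put $M=2n+1$, $\theta_k=2\pi k/M$ and $c_k=1/\{M\sin(\pi k/M)\}$ for $1\le k\le n$. The $c_k$ decrease, $c_k\le1/(2k)$, and $\sum_{k\le x}c_k=\pi^{-1}\log x+O(1)$ for $1\le x\le n$. For $1\le i\le n$ and $1\le t<n$,

$$I_{\{i>t\}}=\sum_{k=1}^nc_k\sin\{\theta_k(i-t-1/2)\}+\frac iM+\frac{n-t}M.\tag{A8}$$

Indeed, both sides equal one at $i=t+1$, and both have forward difference $I_{\{i=t\}}$ in $i$.

Let $e_k(i)=(\cos(2\pi ki/M),\sin(2\pi ki/M))^{\rm T}$ for $k\ge0$. Expand $i/M$ by the series $|x|=1/4-2\pi^{-2}\sum_{k\text{ odd}}k^{-2}\cos(2\pi kx)$, which is valid for $|x|\le1/2$. The terms of (A8), other than the sines with $k>k_0$, then take the form $\sum_{k\ge0}e_k(i)^{\rm T}z_{t,k}$ with $|z_{t,k}|\le\rho_k$. Here $\rho_0=1$ and $\rho_k=k^{-2}+k^{-1}I_{\{k\le k_0\}}$ for $k\ge1$, so $\sum_k\rho_k=O(\log\log n)$.

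*Step* 2: *the errors.* Let $a=(1-\gamma)\pi\sigma^2/\log n$ and

$$\varepsilon_i=\sum_{k_0<k\le n}(ac_k)^{1/2}e_k(i)^{\rm T}\xi_k+\sum_{k\ge0}(d\rho_k)^{1/2}e_k(i)^{\rm T}\xi_k',$$

where all $\xi_k$ and $\xi_k'$ are independent standard bivariate normal vectors. This sequence is stationary, with variance $(1-\gamma)\sigma^2+o(1)\le\sigma^2$.

Take $f=0$ under the null hypothesis. Under the alternatives, take $f(x_i)=dI_{\{i>t\}}$, where $t$ ranges over the set $\mathcal T$ of integers in $[n/3,2n/3]$. All these models belong to $\mathcal M_n(d)$.

By Step 1, adding the jump amounts to shifting $\xi$ and $\xi'$. The shift of $\xi'$ has squared norm at most $d\sum_k\rho_k=o(1)$. It changes the law by $o(1)$ in total variation, uniformly in $t$, and may be ignored.

The likelihood ratio for the shift of $\xi$ is $\mathcal L_t=\prod_{j=1}^J\exp(G_{t,j}-V_j/2)$. Here $G_{t,j}$ is linear in the $\xi_k$ with $k_{j-1}<k\le k_j$, and $V_j=\mathrm{var}(G_{t,j})$. Different blocks $j$ are independent. Since $d^2/a=2\pi(1-\gamma)$,

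$$\mathrm{cov}(G_{t,j},G_{s,j})=2\pi(1-\gamma)\sum_{k_{j-1}<k\le k_j}c_k\cos\{\theta_k(t-s)\}.$$

*Step* 3: *truncation.* Let $B_t$ be the event that $G_{t,j}\le(1+\nu)V_j$ for all $j$. Under the law with density $\mathcal L_t$, $G_{t,j}$ is $N(V_j,V_j)$. Because $V_j=2(1-\gamma)\nu(1+\nu)^{j-1}\log k_0+O(1)$,

$$1-E(\mathcal L_tI_{B_t})\le\sum_j\exp(-\nu^2V_j/2)\to0.$$

Put $x=\max(|t-s|,1)/M$. For $t\ne s$ and $k'\ge1$, summation by parts gives

$$\Big|\sum_{k'<k\le n}c_k\cos\{\theta_k(t-s)\}\Big|\le\frac1{k'x}.\tag{A9}$$

If $x\ge k_0^{-1/2}$, it follows that $E(\mathcal L_t\mathcal L_s)\le\exp(2\pi k_0^{-1/2})=1+o(1)$.

Otherwise, let $j^*$ be the smallest $j\ge0$ with $k_j\ge1/x$, or $J$ if there is none. By (A9), the blocks $j>j^*$ contribute a factor of at most $e^{2\pi}$ to $E(\mathcal L_tI_{B_t}\mathcal L_s)$. For $j\le j^*$, the $j$th factor of $\mathcal L_t$ is at most $\exp\{(1/2+\nu)V_j\}$ on $B_t$, and that of $\mathcal L_s$ has mean one. If $j^*\ge1$, then $k_{j^*}\le x^{-(1+\nu)}$. In all cases, therefore,

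$$\sum_{j\le j^*}V_j\le2(1-\gamma)(1+\nu)\log(1/x)+O(1),\qquad E(\mathcal L_tI_{B_t}\mathcal L_s)\le Cx^{-\vartheta}.$$

As $\vartheta<1$, the pairs with $x<k_0^{-1/2}$ contribute $O(k_0^{-(1-\vartheta)/2})=o(1)$ to the average over $\mathcal T^2$. Lemma A1, applied to the test that rejects when $\widetilde m\ne0$, proves (ii). $\square$

### *Proof of Theorem* 3

Kolmogorov's interpolation formula states that $\tau_p^2$ decreases to $1/r(0)=\tau^2$ (Rozanov, 1967, Ch. II). Part (i) follows from Theorem 1 by taking every $p_j$ equal to $\lfloor\min(\ell,\min_i\Delta_i/\ell^4)\rfloor$, which tends to infinity.

For (ii), let $d=(1-\gamma)\tau(2\log n)^{1/2}$. Let $U_t$ be the Gaussian variable that corresponds to $e^{it\omega}/\varphi(|\omega|)$ in the spectral representation of $\{X_i\}$. It exists because $1/\varphi$ is integrable, and

$$\mathrm{cov}(U_t,X_s)=I_{\{s=t\}},\qquad\mathrm{cov}(U_t,U_s)=r(t-s).$$

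Put $V=d^2r(0)=2(1-\gamma)^2\log n$. Then $\mathcal L_t=\exp(dU_t-V/2)$ is the likelihood ratio for adding $d$ to $X_t$ when the whole sequence is observed. The actual data are a function of that sequence.

Let $\mathcal T$ consist of the multiples of $\lceil n^\nu\rceil$ in $[n/3,2n/3]$, and let $B_t=\{dU_t\le(1+\nu)V\}$. Then $E(\mathcal L_tI_{B_t})\ge1-\exp(-\nu^2V/2)\to1$. For distinct $s,t\in\mathcal T$, the assumption on $r$ gives $E(\mathcal L_t\mathcal L_s)=\exp\{d^2r(t-s)\}\to1$ uniformly. The diagonal terms contribute at most

$$|\mathcal T|^{-1}\exp\{(1/2+\nu)V\}=O\big(n^{\nu-1+(1+2\nu)(1-\gamma)^2}\big),$$

which tends to zero for small $\nu>0$. Lemma A1 completes the proof. $\square$

### *Proof of Proposition* 3

The transfer function of (5) is bounded by $\pi$. By Parseval's identity, the error part of $T_H(t)$ is therefore a linear form in the $\xi_i$ whose squared coefficients sum to at most $\pi^2\sigma^2$. It exceeds $\pi\sigma u$ in modulus with probability at most $2e^{-u^2/2}$. If $f_C$ has Hölder order $\alpha\le1$, its contribution is $O\{\sum_{k\le H}k^{-1}(k/n)^\alpha\}=O(1)$.

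Since $\eta(\log n)^{1/2}\to\infty$, a window without a jump is flagged with probability at most $2n^{-1-2\eta}$ for large $n$. There are at most $2n\ell$ windows, so with probability tending to one none of these is flagged.

At each jump take the dyadic $H\in(\Delta^*/4,\Delta^*/2]$. The resulting windows are disjoint, and the jump contributes at least $|d_j|\log H\ge\{1+\gamma-o(1)\}\pi\sigma(2\log n)^{1/2}$ in modulus. Each window therefore fails to be flagged with probability at most $n^{-\gamma^2+o(1)}$. Since $m_0\le n^{o(1)}$, a union bound finishes the proof. $\square$
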